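# The Sample Covariance Attains the Bai–Yin Rate with Four Moments, and with $2+\varepsilon$ Moments on a Ball

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the operator norm error of the sample covariance matrix when the one-dimensional marginals of the data have only $p$ moments, with $2<p\le4$. The Gaussian rate $\sqrt{d/n}$, known as the Bai–Yin rate, was available for $p>4$, and its validity at $p=4$ was an open problem even for isotropic distributions. We prove a dimension-free bound in expectation that covers all $2<p\le 4$, has no logarithmic factor, and is tight up to a constant depending on $p$. At $p=4$, it settles the open problem. For distributions supported on a ball of radius $O(\sqrt d)$, it gives the rate $\sqrt{d/n}$ for *every* $p>2$, where the best previous rate was $(d/n)^{1-2/p}\log^4(n/d)$. The main tool is a bound on logarithmically smoothed sums that holds uniformly over directions built from the sample itself.

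## 1 Introduction

The sample covariance matrix underlies principal component analysis, least squares and many spectral methods. Their guarantees depend on its distance, in operator norm, to the population covariance. For $n$ standard Gaussian observations in dimension $d\le n$, this distance is of order $\sqrt{d/n}$. Bai and Yin [5] showed that the same holds asymptotically when the coordinates are i.i.d. with a finite fourth moment. Features in learning problems are rarely independent, which motivates assumptions on the moments of one-dimensional marginals only.

Under such assumptions, one very long observation can spoil the estimate, so every bound must involve the largest norm in the sample. The question is what else is needed. With two moments, a factor $\log d$ is unavoidable [18]. After a long line of work [2, 7, 11, 15, 20, 22], Tikhomirov [21] obtained the rate $\sqrt{d/n}$ under $p>4$ moments. Abdalla and Zhivotovskiy [1] then replaced the dimension by the effective rank.

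Both results lose their optimality at $p=4$. Tikhomirov's bound acquires a factor $\log^4(n/d)$, and the constants of [1] diverge. Remark 1 of [1] records the case $p=4$ as a well-known open problem, even for isotropic distributions. For $p<4$, the best bound we know is polynomially slower than $\sqrt{d/n}$, even when all observations have norm $O(\sqrt d)$.

We close these gaps. A potential function controls all observations except for a small, data-dependent set. Bounding the contribution of this set usually costs a factor $\log(n/d)$, which comes from counting subsets. We instead encode the leading eigenvector of the set by a few of its own members, and give longer observations shorter codes. A logarithmically smoothed sum then shows that the direction cannot have large projections on the remaining members.

Section 2 gives the setting. Section 3 states the main bound, its consequences and its tightness. Section 4 presents the three results behind it, and Section 5 concludes. All proofs are in the appendices.

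## 2 Setting and background

**Sample covariance.** Let $X_1,\dots,X_n$ be i.i.d. copies of a random vector $X\in\mathbb R^d$ that is not almost surely zero. We write
$$
\Sigma=\mathbb E[XX^\top],\qquad \hat\Sigma_n=\frac1n\sum_{i=1}^nX_iX_i^\top,\qquad r=\frac{\operatorname{tr}\Sigma}{\|\Sigma\|}\le d .
$$
Here $\|\cdot\|$ is the Euclidean or operator norm, and $r$ is the *effective rank*. We do not need $X$ to be centered.

**Moments.** Fix $p\in(2,4]$ and assume $\mathbb E\|X\|^p<\infty$. Our bound depends on
$$
\sigma=\sup_{\|u\|=1}\big(\mathbb E|\langle u,X\rangle|^p\big)^{1/p},\qquad \tau=\big(\mathbb E\|X\|^p\big)^{1/p},\qquad M=\mathbb E\max_{i\le n}\|X_i\|^2 .
$$
Earlier work uses the norm equivalence condition
$$
\big(\mathbb E|\langle u,X\rangle|^p\big)^{1/p}\le\kappa\,\big(\mathbb E\langle u,X\rangle^2\big)^{1/2}\quad\text{for all }u\in\mathbb R^d. \tag{C1}
$$
It implies $\sigma^2\le\kappa^2\|\Sigma\|$ and, by Minkowski's inequality, $\tau^2\le\kappa^2\operatorname{tr}\Sigma$. Throughout, we set
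$$
\alpha=\frac p2-1\in(0,1],\qquad q=\frac p\alpha\ge4,\qquad\text{so that}\quad \frac2p+\frac2q=1 .
$$
The symbol $C$ denotes an absolute constant and $C_p$ a constant depending only on $p$. Their values may change between lines.

**The previous bound.** For centered $X$ with $\Sigma=I$ satisfying (C1), and $n\ge 2d$, Tikhomirov [21] proved that with probability at least $1-1/d$,
$$
\|\hat\Sigma_n-I\|\le C_p\Big(\frac{\max_i\|X_i\|^2}{n}+\kappa^2\Big(\frac dn\Big)^{1-2/p}\log^4\frac nd\Big). \tag{1}
$$

## 3 Operator norm bounds

### 3.1 A unified bound

**Proposition 1 (Sample covariance bound).** *Let $2<p\le4$ and $n\ge1$. Then*
$$
\mathbb E\|\hat\Sigma_n-\Sigma\|\le C_p\Big(\frac Mn+\frac{\sigma\,\tau^{p/2-1}M^{1-p/4}}{\sqrt n}\Big), \tag{2}
$$
*and one can take $C_p=C(p-2)^{-7/2}$.*

The proof is in Appendix E.1. The bound does not involve the dimension, does not require (C1), and places no restriction on the sample size. Since truncating $X$ can only decrease $\sigma$ and $\tau$, it also applies to truncated observations. The following corollaries are proved in Appendix E.2.

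### 3.2 Four moments

**Corollary 2 (Bai–Yin rate at $p=4$).** *Assume (C1) with $p=4$. Then*
$$
\mathbb E\|\hat\Sigma_n-\Sigma\|\le C\Big(\frac Mn+\kappa^2\|\Sigma\|\sqrt{\frac rn}\Big).
$$
*Moreover, the truncated vectors $\tilde X_i=X_i\mathbb 1\{\|X_i\|^4\le n\|\Sigma\|\operatorname{tr}\Sigma\}$ satisfy*
$$
\mathbb E\Big\|\frac1n\sum_{i=1}^n\big(\tilde X_i\tilde X_i^\top-\mathbb E\tilde X_i\tilde X_i^\top\big)\Big\|\le C\kappa^2\|\Sigma\|\sqrt{\frac rn}.
$$

The second inequality is the statement of [1, Theorem 2] at $p=4$, and answers the question in [1, Remark 1]. Since (C1) for $p>4$ implies (C1) for $p=4$, the constants of that theorem can also be taken bounded as $p\downarrow4$.

### 3.3 Fewer than four moments

**Corollary 3 (Comparison with Tikhomirov [21]).** *Assume (C1) with $2<p\le4$. Then*
$$
\mathbb E\|\hat\Sigma_n-\Sigma\|\le C_p\Big(\frac Mn+\kappa^2\|\Sigma\|\Big(\frac rn\Big)^{1-2/p}\Big).
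$$

In expectation, this removes the logarithm from (1) and replaces $d$ by $r$. The gain is larger when the norms are controlled, as in the setting of Vershynin [22].

**Corollary 4 (Bai–Yin rate on a ball).** *Assume (C1) with $2<p\le4$, and $M\le B\operatorname{tr}\Sigma$. The latter holds if $\|X\|^2\le B\operatorname{tr}\Sigma$ almost surely. Then*
$$
\mathbb E\|\hat\Sigma_n-\Sigma\|\le C_p\|\Sigma\|\Big(\frac{Br}n+\kappa^{p/2}B^{1-p/4}\sqrt{\frac rn}\Big).
$$

For fixed $p$, $\kappa$ and $B$, relative accuracy $\epsilon$ thus takes $O(r/\epsilon^2)$ observations, as for Gaussian data. The bound (1) asks for more than $d\,\epsilon^{-p/(p-2)}$. With marginals of order $p=2.5$, for example, the dependence improves from $\epsilon^{-5}$ to $\epsilon^{-2}$. Slow rates below four moments can therefore only come from unusually long observations.

### 3.4 Tightness

**Proposition 5 (Lower bounds).** *Every distribution satisfies*
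$$
\mathbb E\|\hat\Sigma_n-\Sigma\|\ge\frac{M-\|\Sigma\|}{2n}.
$$
*Moreover, let $d\ge2$ and $d\le R\le dn^{2/p}$. There is a rotation invariant distribution satisfying (C1) with $\kappa=3$, for which $\sigma\le 3$, $d\le\tau^2\le2d$, $R/2\le M\le R$, and*
$$
\mathbb E\|\hat\Sigma_n-\Sigma\|\ge\frac14\sqrt{\frac{d^{p/2-1}R^{2-p/2}}{n}} .
$$

The proof is in Appendix E.3. We always have $M\le\tau^2n^{2/p}$. These examples therefore show that (2) is tight for values of $M$ ranging from order $\tau^2$ up to the largest possible order.

## 4 From logarithmic smoothing to the operator norm

### 4.1 Directions encoded by the sample

Let $K\ge1$ be real. In the next two propositions, $x_1,\dots,x_n$ are independent random vectors such that
$$
\|x_i\|\le1,\qquad \sup_{\|u\|=1}\sum_{i=1}^n\mathbb E|\langle u,x_i\rangle|^p\le K^{-\alpha},\qquad\sum_{i=1}^n\mathbb E\|x_i\|^q\le K. \tag{C2}
$$
A *code* is a vector $c\in\mathbb Z^n$, with support $S(c)$. It encodes the unit vector $u_c$ in the direction of $\sum_ic_ix_i$. We set $u_c=0$ if this sum vanishes.

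For independent nonnegative variables, $\mathbb E\prod_i(1+\lambda Z_i)=\prod_i(1+\lambda\mathbb EZ_i)$. Hence $\sum_i\log(1+\lambda Z_i)$ has an exponential upper tail under a first moment assumption alone. This is the logarithmic smoothing bound of Sakhi et al. [19]; see also [4, 10]. We extend it to encoded directions.

**Proposition 6 (Smoothing bound for encoded directions).** *Assume (C2). With probability at least $1-K^{-2}$, for all integers $1\le k\le K$ and all $c\in\mathbb Z^n$,*
$$
\sum_{l\notin S(c)}\log\big(1+kK^\alpha|\langle u_c,x_l\rangle|^p\big)\le2k+3\log K+\sum_{i\in S(c)}\log\frac{4Kc_i^2}{k\|x_i\|^q}. \tag{3}
$$

The last sum plays the role of a code length, and is infinite if the code uses a zero vector. The sample size does not appear in it. Long observations are rare, so they are cheap to name. The proof is in Appendix D.1.

### 4.2 Small subsets

For $I\subseteq[n]$, define
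$$
f(I)=\Big\|\sum_{i\in I}x_ix_i^\top\Big\|,\qquad f_K=\max_{|I|\le K}f(I).
$$

**Proposition 7 (Small subsets have bounded norm).** *Assume (C2). There is a constant $A_p\le Cq^3$ such that*
$$
\mathbb P(f_K>A_ps)\le K^{-2}s^{-q}\quad\text{for all }s\ge1 .
$$
*In particular, $\mathbb Ef_K^2\le2A_p^2$.*

The proof, in Appendix D.2, is deterministic once (3) holds. If $f_K$ were large, some set would have a leading eigenvector with a large projection on every member. We encode this eigenvector by sampling members with probability proportional to their norms. Short vectors are expensive to name but are rarely selected, and the resulting code violates (3).

### 4.3 The remaining observations

Let $\varepsilon_1,\dots,\varepsilon_n$ be independent uniform signs, independent of the sample.

**Proposition 8 (Bounded vectors in finite dimension).** *Suppose that $\|X\|^2\le R$ almost surely. Then*
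$$
\mathbb E\Big\|\sum_{i=1}^n\varepsilon_iX_iX_i^\top\Big\|\le C_p\Big(R+\sqrt{n\sigma^pd^\alpha R^{1-\alpha}}\Big).
$$

In Appendix D.3, we add the observations one at a time and set aside those that could move a resolvent potential too much. Proposition 7 controls the observations set aside. Proposition 1 then follows by truncation and a Gaussian projection to dimension $\lceil\tau^2/\sigma^2\rceil$.

## 5 Conclusion

We obtained a tight, dimension-free bound on the expected error of the sample covariance under $2<p\le4$ marginal moments. Four moments give the Bai–Yin rate, up to the unavoidable contribution of the longest observation. On a ball of radius $O(\sqrt{\operatorname{tr}\Sigma})$, any $p>2$ gives the same rate. The optimal growth of $C_p$ as $p\downarrow2$ and the extension to higher-order moment tensors remain open.

## A Limitations

Our results concern rates, and we have not optimized the constants. They are stated in expectation, as in [1, Theorem 2], whereas (1) holds with probability $1-1/d$. When $\|X\|^2\le R$, Bousquet's inequality [8] turns them into deviation bounds. Indeed, the functions $\pm(\langle u,X\rangle^2-u^\top\Sigma u)$, for unit $u$, are bounded by $R$ and have variance at most $\sigma^pR^{1-\alpha}$. Hence, with probability at least $1-\delta$,
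$$
\|\hat\Sigma_n-\Sigma\|\le2\,\mathbb E\|\hat\Sigma_n-\Sigma\|+\sqrt{\frac{2\sigma^pR^{1-\alpha}\log(1/\delta)}n}+\frac{2R\log(1/\delta)}{n}.
$$

## B Extended related work

**Sample covariance.** The optimal rate is known for log-concave distributions [2] and, in dimension-free form, for Gaussian distributions [13]. Under marginal moment assumptions, it was obtained for $p>8$ in [15] and for $p>4$ in [1, 21]. Srivastava and Vershynin [20] allow $2+\varepsilon$ moments, but assume tail bounds for projections of every rank.

**Other estimators.** The estimators of [1, 16] attain the optimal rate at $p=4$ by truncating or trimming separately in every direction. Those results do not bound the sample covariance or its norm-truncated version.

**Techniques.** Reducing the problem to small subsets goes back to Bourgain [7]. Coloring the sample to separate correlated observations, and then sparsifying, is the strategy of Tikhomirov [21]. Our random code is an instance of Maurey's empirical method [17], and testing it on the unused observations is a sample compression argument [14]. Resolvent barriers come from [6] and were applied to covariance estimation in [20]. Potentials of the form used in Appendix D.3, and their rank-one analysis, come from [3]. The new ingredients are the norm-dependent code lengths in (3), their use on a penalized extremal set, and the combination with a barrier that sets observations aside.

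## C Useful lemmas

The first two lemmas are classical.

**Lemma 9 (Lieb–Thirring inequality; see [9]).** *For positive semidefinite $H,B$ and real $m\ge1$,*
$$
\operatorname{tr}\big[(H^{1/2}BH^{1/2})^m\big]\le\operatorname{tr}(H^mB^m).
$$

**Lemma 10 (Chevet's inequality [12] and the Gaussian Poincaré inequality).** *Let $|\cdot|$ be a seminorm on $\mathbb R^d$ with $|w|\le\sigma\|w\|$. Let $\Gamma\in\mathbb R^{D\times d}$ have i.i.d. $N(0,1/D)$ entries, and let $g\sim N(0,I_d)$. Then $Z=\sup_{\|u\|=1}|\Gamma^\top u|$ satisfies*
$$
\mathbb EZ\le\sigma+\frac{\mathbb E|g|}{\sqrt D},\qquad\operatorname{Var}Z\le\frac{\sigma^2}D .
$$

**Lemma 11 (Gaussian projections retain the norm).** *For $\Gamma$ as above and every symmetric matrix $S$, we have $\|S\|\le4\,\mathbb E\|\Gamma S\Gamma^\top\|$.*

*Proof.* Let $Sv=\lambda v$, with $\|v\|=1$ and $|\lambda|=\|S\|$. Write $\Gamma S\Gamma^\top=\lambda gg^\top+W$, where $g=\Gamma v$. The matrix $W$ depends only on the restriction of $\Gamma$ to $v^\perp$, so it is independent of $g$. For an independent copy $g'$, the triangle inequality gives
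$$
2\,\mathbb E\|\Gamma S\Gamma^\top\|\ge|\lambda|\,\mathbb E\|gg^\top-g'g'^\top\|.
$$
The vectors $h=(g+g')/\sqrt2$ and $h'=(g-g')/\sqrt2$ are independent copies of $g$, and
$$
\|gg^\top-g'g'^\top\|=\|hh'^\top+h'h^\top\|\ge\|h\|\|h'\|.
$$
We conclude using $\mathbb E\|g\|\ge\mathbb E\|g\|_1/\sqrt D=\sqrt{2/\pi}$. ∎

## D Proofs of Section 4

### D.1 Proof of the smoothing bound (Proposition 6)

For an integer $1\le k\le K$, define
$$
W_k=\sum_{c\in\mathbb Z^n}\ \prod_{i\in S(c)}\frac{k\|x_i\|^q}{4Kc_i^2}\ \prod_{l\notin S(c)}\big(1+kK^\alpha|\langle u_c,x_l\rangle|^p\big).
$$
Fix $c$ and condition on $(x_i)_{i\in S(c)}$. This determines the first product and $u_c$. By independence and (C2), the second product has conditional expectation at most $\exp(kK^\alpha K^{-\alpha})=e^k$.

Since $\sum_{z\in\mathbb Z\setminus\{0\}}1/(4z^2)<1$, summing over codes gives
$$
\mathbb EW_k\le e^k\sum_{S\subseteq[n]}\prod_{i\in S}\frac{k\,\mathbb E\|x_i\|^q}K=e^k\prod_{i=1}^n\Big(1+\frac{k\,\mathbb E\|x_i\|^q}K\Big)\le e^{2k}.
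$$
By Markov's inequality and a union bound, with probability at least $1-K^{-2}$ we have $W_k\le K^3e^{2k}$ for all $k\le K$. Each term of $W_k$ then satisfies the same bound. Taking logarithms gives (3). ∎

### D.2 Proof of the bound on small subsets (Proposition 7)

Set $\Delta=\lceil4q\rceil$ and $A_p=2\cdot10^8q^2(2\Delta+1)$. We first show that (3) implies $f_K\le A_p$.

Fix a sample satisfying (3). Since $f_K\le K$, we may assume $K\ge\Delta+1$. We discard the zero vectors and write $\rho_i=\|x_i\|\in(0,1]$.

**Step 1: separating correlated observations.** Fix $i$, and let $b_1\ge b_2\ge\cdots$ be the numbers $\langle x_i,x_l\rangle^2/\rho_i^2$ for $l\ne i$, followed by zeros. For an integer $j$ with $\Delta<j\le K$, apply (3) with $c=e_i$ and $k=j$. Keeping the $j$ largest terms on the left gives
$$
jK^\alpha b_j^{p/2}\le e^2\Big(\frac{4K^4}{j\rho_i^q}\Big)^{1/j}=e^2(4j^3)^{1/j}\Big(\frac Kj\Big)^{4/j}\rho_i^{-q/j}\le\frac{45}{\rho_i}\Big(\frac Kj\Big)^{\alpha/2}.
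$$
We used $(4j^3)^{1/j}\le6$, $4/j\le1/q\le\alpha/2$ and $q/j\le1$. Multiply by $(j/K)^\alpha$ and raise to the power $2/p<1$. As $1+\alpha=p/2$ and $\alpha/p=1/q$, we obtain
$$
b_j\le\frac{45}{\rho_i\,j}\Big(\frac jK\Big)^{1/q}\qquad\text{for }\Delta<j\le K. \tag{4}
$$

Join each $i$ to the $\Delta$ other indices with the largest $|\langle x_i,x_l\rangle|$, or to all other indices if there are fewer. Every subgraph on $h$ vertices has at most $\Delta h$ edges, so it has a vertex of degree at most $2\Delta$. The graph can therefore be properly colored with $2\Delta+1$ colors.

Let $I$ lie in one color class, with $|I|=k\le K$, and let $i\in I$. The $j$-th largest value of $\langle x_i,x_l\rangle^2/\rho_i^2$ over $l\in I\setminus\{i\}$ is at most $b_{\max(j,\Delta+1)}$. The right side of (4) decreases in $j$, and $\sum_{j\le k}j^{1/q-1}\le qk^{1/q}$. Hence
$$
\sum_{l\in I\setminus\{i\}}\langle x_i,x_l\rangle^2\le45q\,\rho_i\Big(\frac kK\Big)^{1/q}. \tag{5}
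$$

Fix a color class, and let $F$ be the maximum of $f(I)$ over its subsets of size at most $K$. By the triangle inequality, it suffices to show $F\le2\cdot10^8q^2$. Suppose that this fails.

**Step 2: an extremal set.** Among the same subsets, choose $I$ maximizing
$$
f(I)-\frac F2\Big(\frac{|I|}K\Big)^{1/q}.
$$
Write $k=|I|$, $\mu=f(I)$ and $\eta=(k/K)^{1/q}$. The maximum is at least $F/2$, and the vectors have norm at most one. Therefore
$$
10^8q^2<\frac F2\le\mu\le\min(F,k). \tag{6}
$$
Let $v$ be a unit leading eigenvector of $\sum_{i\in I}x_ix_i^\top$, and put $a_i=\langle v,x_i\rangle$. Then
$$
\sum_{i\in I}a_i^2=\mu,\qquad\sum_{i\in I}a_ix_i=\mu v .
$$
For $i\in I$, we have $f(I\setminus\{i\})\ge\mu-a_i^2$. The maximality of $I$ and the concavity of $s\mapsto s^{1/q}$ give
$$
a_i^2\ge\frac F2\cdot\frac{k^{1/q}-(k-1)^{1/q}}{K^{1/q}}\ge t^2,\qquad\text{where }t=\sqrt{\frac{\mu\eta}{2qk}}. \tag{7}
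$$

**Step 3: a random code.** For $i\in I$, set
$$
z_i=\operatorname{sign}(a_i)\Big\lceil\frac{\mu|a_i|}{t\rho_i}\Big\rceil,\qquad\pi_i=\frac{a_i}{tz_i}.
$$
The number inside the ceiling is at least one, so
$$
|z_i|\le\frac{2\mu|a_i|}{t\rho_i},\qquad\frac{\rho_i}{2\mu}\le\pi_i\le\frac{\rho_i}\mu. \tag{8}
$$
Draw independent $\xi_i\sim\mathrm{Bernoulli}(\pi_i)$. Let $c_i=z_i\xi_i$ for $i\in I$, and $c_i=0$ otherwise. In this step and the next, probabilities and expectations refer only to these draws.

The code $c$ encodes the direction of
$$
\theta=\frac t\mu\sum_{i\in I}c_ix_i=\frac1\mu\sum_{i\in I}\frac{\xi_i}{\pi_i}a_ix_i .
$$
We have $\mathbb E\theta=v$ and, by (8),
$$
\mathbb E\|\theta\|^2\le1+\frac1{\mu^2}\sum_{i\in I}\frac{a_i^2\rho_i^2}{\pi_i}\le3 .
$$
Thus $\mathbb P(\|\theta\|>5)\le1/8$.

For $l\in I$, define
$$
Y_l=\frac1\mu\sum_{i\in I\setminus\{l\}}\frac{\xi_i}{\pi_i}a_i\langle x_i,x_l\rangle ,
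$$
which equals $\langle\theta,x_l\rangle$ when $\xi_l=0$. Its mean is $a_l(1-\rho_l^2/\mu)$, so $|\mathbb EY_l|\ge3t/4$. By (5) and (8),
$$
\sum_{l\in I}\operatorname{Var}Y_l\le\frac1{\mu^2}\sum_{i\in I}\frac{a_i^2}{\pi_i}\cdot45q\rho_i\eta\le90q\eta .
$$
Chebyshev's inequality and (6) give
$$
\sum_{l\in I}\mathbb P\big(|Y_l|<t/2\big)\le\frac{16\cdot90q\eta}{t^2}=\frac{2880q^2k}\mu\le\frac k8 .
$$
We also have $\mathbb P(\xi_l=1)\le1/8$. Consequently, the expected number of $l\in I$ for which $\xi_l=0$, $|Y_l|\ge t/2$ and $\|\theta\|\le5$ is at least $k/2$. Each such $l$ lies outside $S(c)$ and satisfies $|\langle u_c,x_l\rangle|\ge t/10$.

**Step 4: the code violates (3).** Every realization of $c$ satisfies (3) with $k=|I|$, so we may take expectations on both sides. By (7),
$$
kK^\alpha\Big(\frac t{10}\Big)^p=\Big(\frac Kk\Big)^\alpha\Big(\frac{\mu\eta}{200q}\Big)^{p/2}=\Big(\frac Kk\Big)^{\alpha/2}\Big(\frac\mu{200q}\Big)^{p/2}.
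$$
Step 3 then shows that the expected left side of (3) is at least
$$
k\Big(\frac\alpha4\log\frac Kk+\frac12\log\frac\mu{200q}\Big). \tag{9}
$$

For the right side, (8) gives
$$
\frac{4Kz_i^2}{k\rho_i^q}\le\frac{16\mu^2K}k\cdot\rho_i^{-(q+2)}\cdot\frac{a_i^2}{t^2},
$$
and each of the three factors is at least one. By Jensen's inequality,
$$
\sum_{i\in I}\log\frac{a_i^2}{t^2}\le k\log\frac{\mu}{kt^2}=k\log\frac{2q}\eta\le k\log\frac{2qK}k .
$$
Using $\pi_i\le\rho_i/\mu$ and $\rho_i\log(1/\rho_i)\le1$, we bound the expected code length:
$$
\sum_{i\in I}\pi_i\log\frac{4Kz_i^2}{k\rho_i^q}\le\frac k\mu\Big(2\log\frac Kk+\log(32q\mu^2)+q+2\Big).
$$
Since $k\ge\mu$, we also have $3\log K\le(3k/\mu)\log(K/k)+3k$. Comparing with (9) and dividing by $k$ yields
$$
\Big(\frac\alpha4-\frac5\mu\Big)\log\frac Kk+\frac12\log\frac\mu{200q}\le5+\frac{\log(32q\mu^2)+q+2}\mu .
$$
By (6), $\alpha\ge2/q$ and $q\ge4$, the first term on the left is nonnegative and the second exceeds $7$. The right side is below $6$. This contradiction proves that $\mathbb P(f_K>A_p)\le K^{-2}$.

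**Step 5: the tail.** For $s\ge1$, the vectors $x_i/\sqrt s$ satisfy (C2) with $Ks^{q/2}\ge K$ in place of $K$, because $\alpha q=p$. Applying the result just proved gives $\mathbb P(f_K>A_ps)\le K^{-2}s^{-q}$. Finally, as $q\ge 4$,
$$
\mathbb Ef_K^2\le A_p^2\Big(1+\int_1^\infty2s^{-3}\,ds\Big)=2A_p^2 .
$$
∎

### D.3 Proof of the finite-dimensional bound (Proposition 8)

By homogeneity, assume $\sigma=1$. Append a zero coordinate to $X$. This at most doubles the dimension, which we still call $d$. The matrix $S=\sum_i\varepsilon_iX_iX_i^\top$ now has a zero eigenvalue, so $\|S\|\le\lambda_{\max}(S)+\lambda_{\max}(-S)$. By symmetry, it suffices to bound $\mathbb E\lambda_{\max}(S)$. Set
$$
m=\frac1\alpha\ge1,\qquad V^2=nd^\alpha R^{1-\alpha},\qquad L=\max\big(R,\sqrt{6m}\,V\big),\qquad K=n\Big(\frac Ln\Big)^{q/2}.
$$

**Step 1: quadratic forms.** For $B\succeq0$, the spectral decomposition and Minkowski's inequality give
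$$
\|X^\top BX\|_{L_{p/2}}\le\operatorname{tr}B. \tag{10}
$$
For $H\succeq0$, Jensen's inequality gives $X^\top HX\le R^{1-\alpha}(X^\top H^mX)^\alpha$. Since $\alpha q=p$, it follows that
$$
\operatorname{tr}H^m\le d\quad\Longrightarrow\quad\|X^\top HX\|_{L_{q/2}}\le R^{1-\alpha}d^\alpha=\frac{V^2}n. \tag{11}
$$

**Step 2: the potential.** For a symmetric matrix $A$, define
$$
\Phi(A)=\min_{b>\lambda_{\max}(A)}\Big\{b+\frac L{md}\operatorname{tr}\Big[\big(L(bI-A)^{-1}\big)^m\Big]\Big\}.
$$
Then $\Phi(A)\ge\lambda_{\max}(A)$ and $\Phi(0)\le2L$. Let $b$ be the unique minimizer, and put $H=H(A)=L(bI-A)^{-1}$. The first-order condition is $\operatorname{tr}H^{m+1}=d$. By Jensen's inequality, it implies $\operatorname{tr}H^m\le d$.

Let $x\ne0$ satisfy $Q:=x^\top Hx/L\le1/(6m)$, and put $y=H^{1/2}x/\sqrt L$, so that $\|y\|^2=Q$. For $\varepsilon=\pm1$, the matrix $bI-A-\varepsilon xx^\top$ is positive definite, and
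$$
H_\varepsilon:=L(bI-A-\varepsilon xx^\top)^{-1}=H^{1/2}(I-\varepsilon yy^\top)^{-1}H^{1/2}.
$$
Lemma 9 gives
$$
\operatorname{tr}H_\varepsilon^m\le\operatorname{tr}H^m+\frac{(1-\varepsilon Q)^{-m}-1}Q\;y^\top H^my .
$$
We have $(1-Q)^{m+2}\ge1-(m+2)Q\ge1/2$. Taylor's formula therefore gives
$$
\mathbb E_\varepsilon(1-\varepsilon Q)^{-m}-1\le m(m+1)Q^2\le2m^2Q^2 .
$$
Using the same $b$ in the definition of $\Phi(A+\varepsilon xx^\top)$, we obtain
$$
\mathbb E_\varepsilon\Phi(A+\varepsilon xx^\top)-\Phi(A)\le\frac{2m}{dL}\,(x^\top Hx)(x^\top H^{m+1}x). \tag{12}
$$
This also holds trivially for $x=0$.

**Step 3: adding the observations.** Start from $S_0=0$, and write $H_i=H(S_{i-1})$. If $X_i^\top H_iX_i\le L/(6m)$, set $S_i=S_{i-1}+\varepsilon_iX_iX_i^\top$. Otherwise, set $S_i=S_{i-1}$ and put $i$ in a set $J$.

This decision does not depend on $\varepsilon_i$, and $X_i$ is independent of $H_i$. By (12), Hölder's inequality, (10) and (11), the conditional expected increase of $\Phi$ in each step is at most
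$$
\frac{2m}{dL}\cdot\frac{V^2}n\cdot d=\frac{2mV^2}{nL}.
$$
Hence
$$
\mathbb E\lambda_{\max}(S_n)\le2L+\frac{2mV^2}L\le3L. \tag{13}
$$

**Step 4: the observations set aside.** By (11) and Markov's inequality, the probability that $i\in J$, given the past, is at most
$$
\Big(\frac{6mV^2}{nL}\Big)^{q/2}\le\Big(\frac Ln\Big)^{q/2}=\frac Kn .
$$
Thus $\mathbb E|J|\le K$ and $\mathbb E|J|^2\le K+K^2$. With $x_i=X_i/\sqrt L$, we have $\|x_i\|\le1$ and
$$
\lambda_{\max}(S)\le\lambda_{\max}(S_n)+Lf(J).
$$

If $K<1$, then $\mathbb Ef(J)\le\mathbb E|J|\le1$. If $K\ge1$, the vectors $x_i$ satisfy (C2). Indeed, for unit $u$,
$$
n\,\mathbb E|\langle u,x_1\rangle|^p\le nL^{-p/2}=K^{-\alpha},\qquad n\,\mathbb E\|x_1\|^q\le n\Big(\frac{V^2}{nL}\Big)^{q/2}\le K,
$$
where the second bound uses (11) with $H=I$. We can split $J$ into at most $1+2|J|/K$ sets of size at most $K$. The Cauchy–Schwarz inequality and Proposition 7 then give
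$$
\mathbb Ef(J)\le\big\|1+2|J|/K\big\|_{L_2}\,\|f_K\|_{L_2}\le(1+2\sqrt2)\sqrt2\,A_p\le6A_p .
$$
Together with (13), this yields $\mathbb E\|S\|\le(6+12A_p)L$ in both cases. The proposition follows, with a constant of order $A_p\sqrt m\le C(p-2)^{-7/2}$. ∎

## E Proofs of Section 3

### E.1 Proof of the sample covariance bound (Proposition 1)

**Truncation.** Let $R=2M$ and $X_i'=X_i\mathbb 1\{\|X_i\|^2\le R\}$. Markov's inequality gives $\mathbb P(\max_i\|X_i\|^2\le R)\ge1/2$. Considering the disjoint events on which exactly one squared norm exceeds $R$, we obtain
$$
M\ge\frac12\sum_{i=1}^n\mathbb E\big[\|X_i\|^2\mathbb 1\{\|X_i\|^2>R\}\big].
$$
Put $S=\sum_i\varepsilon_iX_i'X_i'^\top$. By symmetrization,
$$
n\,\mathbb E\|\hat\Sigma_n-\Sigma\|\le2\,\mathbb E\|S\|+4M .
$$
It remains to prove $\mathbb E\|S\|\le C_p(R+V)$, where now $V^2=n\sigma^2\tau^{2\alpha}R^{1-\alpha}$.

**Projection.** Let $D=\lceil\tau^2/\sigma^2\rceil$. Since $\tau\ge\sigma$, we have $D\le2\tau^2/\sigma^2$. Take $\Gamma$ as in Lemma 10, independent of everything else, and define
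$$
Y_i=\Gamma X_i'\,\mathbb 1\{\|\Gamma X_i'\|^2\le2\|X_i'\|^2\},\qquad Z_i=\Gamma X_i'-Y_i .
$$
For each $i$, at most one of $Y_i$ and $Z_i$ is nonzero. Lemma 11 gives
$$
\mathbb E\|S\|\le4\,\mathbb E\Big\|\sum_i\varepsilon_iY_iY_i^\top\Big\|+4\,\mathbb E\Big\|\sum_i\varepsilon_iZ_iZ_i^\top\Big\|. \tag{14}
$$

**The second sum.** Given $X_i'\ne0$, the ratio $\chi=\|\Gamma X_i'\|^2/\|X_i'\|^2$ has mean $1$ and variance $2/D$. Therefore $\mathbb E[\chi^2\mathbb 1\{\chi>2\}]\le4\,\mathbb E(\chi-1)^2=8/D$. We also have $\mathbb E\|X_i'\|^4\le\tau^pR^{1-\alpha}$. Bounding the operator norm by the Frobenius norm gives
$$
\mathbb E\Big\|\sum_i\varepsilon_iZ_iZ_i^\top\Big\|\le\big(n\,\mathbb E\|Z_1\|^4\big)^{1/2}\le\Big(\frac{8n\tau^pR^{1-\alpha}}D\Big)^{1/2}\le\sqrt8\,V .
$$

**The first sum.** Consider the seminorm $|w|=(\mathbb E|\langle w,X\rangle|^p)^{1/p}$, and let $\sigma_\Gamma=\sup_{\|u\|=1}|\Gamma^\top u|$. For a standard Gaussian vector $g$, Jensen's inequality gives $\mathbb E|g|\le3^{1/4}\tau$. By Lemma 10,
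$$
\mathbb E\sigma_\Gamma^2\le\big((1+3^{1/4})^2+1\big)\sigma^2\le7\sigma^2,\qquad\text{so}\qquad\mathbb E\sigma_\Gamma^{p/2}\le7\sigma^{p/2}.
$$
Given $\Gamma$, the vectors $Y_i\in\mathbb R^D$ are i.i.d., satisfy $\|Y_i\|^2\le2R$, and have marginals of $L_p$ norm at most $\sigma_\Gamma$. We apply Proposition 8 conditionally and use $\sigma^pD^\alpha\le2\sigma^2\tau^{2\alpha}$:
$$
\mathbb E\Big\|\sum_i\varepsilon_iY_iY_i^\top\Big\|\le C_p\Big(2R+7\sqrt{n\sigma^pD^\alpha(2R)^{1-\alpha}}\Big)\le 14\,C_p(R+V).
$$
Substituting both bounds into (14) completes the proof. ∎

### E.2 Proofs of Corollaries 2–4

Recall that (C1) gives $\sigma^2\le\kappa^2\|\Sigma\|$ and $\tau^2\le\kappa^2r\|\Sigma\|$, and that $\kappa\ge1$.

At $p=4$, the second term of (2) is $\sigma\tau/\sqrt n\le\kappa^2\|\Sigma\|\sqrt{r/n}$. The truncated vectors satisfy the same bounds on $\sigma$ and $\tau$, and also $\max_i\|\tilde X_i\|^2/n\le\|\Sigma\|\sqrt{r/n}$. This proves Corollary 2.

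For general $p$, the second term of (2) is at most
$$
\Big(\frac Mn\Big)^{1-p/4}\Big(\kappa^2\|\Sigma\|\Big(\frac rn\Big)^{1-2/p}\Big)^{p/4}.
$$
A weighted geometric mean of two nonnegative numbers is at most their sum, which proves Corollary 3. Substituting $M\le Br\|\Sigma\|$ in this expression and in the first term of (2) proves Corollary 4. ∎

### E.3 Proof of the lower bounds (Proposition 5)

Let $W_i=X_iX_i^\top-\Sigma$. Symmetrization, followed by Jensen's inequality conditionally on the sample, gives
$$
2\,\mathbb E\Big\|\sum_iW_i\Big\|\ge\mathbb E\Big\|\sum_i\varepsilon_iW_i\Big\|\ge\mathbb E\max_i\|W_i\|\ge M-\|\Sigma\| .
$$
This is the first claim.

For the second, let $\gamma=(d/R)^{p/2}\in[1/n,1]$. Take $X=\zeta U$, where $U$ is uniform on the unit sphere and $\zeta>0$ is independent of $U$, with $\zeta^2=R$ with probability $\gamma$ and $\zeta^2=d$ otherwise.

We have $d^{p/2}\le\mathbb E\zeta^p\le2d^{p/2}$, so $d\le\tau^2\le2d$. Since $\mathbb EU_1^4\le3/d^2$, we get $\sigma^p\le6$ and $\sigma\le3$. As $\Sigma\succeq I$, condition (C1) holds with $\kappa=3$. Also, $(1-e^{-1})R\le M\le R$.

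Set $Z=\|\sum_iW_i\|_F$ and
$$
v=\mathbb E\|W_1\|_F^2=\mathbb E\zeta^4-\frac{(\mathbb E\zeta^2)^2}d\ge\frac{\gamma R^2}2 .
$$
Then $\mathbb EZ^2=nv\ge R^2/2$ and $\|W_i\|_F^2\le2R^2$. Expanding the fourth moment gives
$$
\mathbb EZ^4\le3(nv)^2+n\,\mathbb E\|W_1\|_F^4\le3(nv)^2+2R^2nv\le7(nv)^2 .
$$
By Hölder's inequality, $\mathbb EZ\ge(\mathbb EZ^2)^{3/2}/(\mathbb EZ^4)^{1/2}\ge\sqrt{nv/7}$. Finally,
$$
\mathbb E\|\hat\Sigma_n-\Sigma\|\ge\frac{\mathbb EZ}{n\sqrt d}\ge\sqrt{\frac{\gamma R^2}{14nd}}\ge\frac14\sqrt{\frac{d^{p/2-1}R^{2-p/2}}n}.
$$
∎
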